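# Difference Directions in Place of Damping: Quadratic Convergence of the Derivative Free Gauss Algorithm for Analytic Systems under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a suitable choice of difference directions makes damping unnecessary in the finite difference Gauss method. Let a real analytic system in $N$ unknowns contain at least $N$ linearly independent equations. For almost every fixed set of $2N-1$ directions, the undamped method with column pivoting converges locally and quadratically at every zero where a local error bound holds, whatever the rank of the Jacobian. For $N\ge2$ the number $2N-1$ cannot be lowered. If $N$ directions are drawn at random at each step, convergence is R-quadratic with probability tending to one as the starting point approaches the zero. Gauss' method with exact derivatives can fail under the same hypotheses.

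## 1. Introduction

Brown and Dennis [2] analyzed finite difference versions of the Levenberg-Marquardt (L.M.) and Gauss methods, taking differences along the coordinate axes. Their proofs use a Jacobian of full column rank. From their experiments they concluded that the finite difference Gauss method (f.d.G.) behaves like Gauss' method and appears less stable than L.M. One column of their Table B is an exception: Gauss' method fails, while f.d.G. quickly reaches a nonisolated zero. This suggests a question. *Can the truncation error of forward differences do the work of the damping parameter, and how many difference directions does that take?*

The natural test is a zero at which $\|F\|$ bounds a multiple of the distance to the solution set. There L.M. converges quadratically, as shown by Yamashita and Fukushima [16] and Fan and Yuan [12], and so does the LP-Newton method [11]. Both methods restrain the length of the step. Zeng [17] obtains quadratic convergence to nonisolated zeros by truncating the Jacobian to its rank at the solution, which must be supplied. The theory of Dedieu and Kim [7] for the untruncated pseudoinverse assumes constant rank. Without such provisions Newton's method is often drawn away to a degenerate solution, which it approaches linearly [13].

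For analytic systems we show that generic difference directions pass this test at every such zero. No condition is placed on the rank, on the dimension of the solution set, or on the second derivatives. We find the exact number of fixed generic directions required (Theorems 1 and 2), and show that $N$ random directions suffice with high probability (Theorem 3). For square polynomial systems and a preset sequence of increments, we also obtain a probabilistic convergence radius which is unchanged by invertible linear transformations of the equations (Theorem 4). The L.M. iteration lacks this invariance.

Several of the tools are borrowed. Control of interpolation through Lagrange functions and large determinants is standard in derivative free optimization [6], where it is applied to a fixed space of polynomials. We apply it to the space spanned by the equations themselves. The comparison of this space with polynomials follows Kleinbock and Margulis [14, Section 3], and our dimension count is of the kind used in [1, 15]. Random difference directions have been used together with damping in [4].

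## 2. Description of the Methods

Let $F=(f_1,\dots,f_M)$ have Jacobian $J$ and zero set $Z$, and put $e(x)=\operatorname{dist}(x,Z)$. Unmarked norms are Euclidean. Our standing assumption is the following.

**(A)** $F$ is real analytic on a connected open set $\Omega\subset\mathbb R^N$, the set $Z$ is not empty, and at least $N$ of the functions $f_i$ are linearly independent over $\mathbb R$.

The last condition says that the span $L$ of the values of $F$ has dimension $q\ge N$. Without it no matrix of differences of $F$ has rank $N$. It allows $J$ to be rank deficient everywhere. A zero $x^*$ satisfies the *error bound* if, for some $\beta>0$,

**(E)** $e(x)\le\beta\|F(x)\|$ for all $x$ near $x^*$.

Let $h>0$, and let $U=[u_1,\dots,u_N]$ have its columns in the unit ball. Let $A$ be the $M\times N$ matrix with columns $A_j=F(x+hu_j)-F(x)$. When $A$ has rank $N$, the step from $x$ is

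$$x_+=x+hUy,\qquad y=-(A^TA)^{-1}A^TF(x).\tag{1}$$

For $U=I$ this is the f.d.G. step of [2]. Unless otherwise stated, the increments are

$$h_n=c\,\|F(x_n)\|\tag{2}$$

with a constant $c>0$. The iteration stays at a zero if it reaches one. We consider two ways of choosing $U$.

*Pivoted f.d.G.* A *pool* of $m\ge N$ vectors in the unit ball is fixed in advance. At each step all $m$ differences are formed, and $N$ of them are selected by column pivoting: one repeatedly takes the column farthest from the span of those already taken. Write $\operatorname{vol}A=(\det A^TA)^{1/2}$. The selected columns have at least $1/N!$ times the largest volume of any $N$ columns [5].

*Random f.d.G.* At each step $u_1,\dots,u_N$ are drawn independently and uniformly from the unit ball.

A method *converges locally* at $x^*$ if, for every neighborhood of $x^*$, all sufficiently close starting points give iterates which are defined, stay in that neighborhood, and tend to a zero $x_\infty$.

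The analysis rests on one observation. If $z$ is a zero nearest to $x$, then

$$-F(x)=F(x+h\xi)-F(x),\qquad \xi=(z-x)/h.\tag{3}$$

Thus the right side of the linear problem is itself a forward difference, and $\|\xi\|\le\beta/c$ by (E) and (2). It is therefore small in those directions of $\mathbb R^M$ in which all forward differences are small. This will bound $y$ however ill conditioned $A$ may be.

## 3. Convergence Results

The letter $C$ denotes constants which may depend on $F$, $x^*$, $c$ and the pool, but not on $x$, $h$ or $n$. For a polynomial $p$, let $\|p\|$ be the Euclidean norm of its coefficients.

**Lemma 1.** Suppose that $A$ has rank $N$.

i) Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of the columns other than $A_j$. Let $A^{(j)}$ be $A$ with $A_j$ replaced by $-F(x)$. Then

$$|y_j|\le\frac{\|\Pi_jF(x)\|}{\|\Pi_jA_j\|}=\frac{\operatorname{vol}A^{(j)}}{\operatorname{vol}A}.$$

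ii) Let $J$ have Lipschitz constant $K$ on a convex set containing all the points involved. Then, for $s\in\mathbb R^N$,

$$\|F(x+hUs)-F(x)-As\|\le\tfrac12Kh^2(\|s\|_1+\|s\|_1^2).$$

iii) If in addition $U$ is invertible and $Y\ge\max(\|y\|_1,\|U^{-1}\xi\|_1)$, then

$$\|x_+-x\|\le hY,\qquad\|F(x_+)\|\le Kh^2(Y+Y^2).$$

*Proof.* The vector $\Pi_jA_j$ lies in the range of $A$, so it is orthogonal to $F(x)+Ay$. Hence $y_j\|\Pi_jA_j\|^2=-(\Pi_jA_j)^T\Pi_jF(x)$, which gives the inequality in (i). The equality holds because volume is base times height.

For (ii), add the Taylor estimates

$$\|F(x+hUs)-F(x)-hJ(x)Us\|\le\tfrac12Kh^2\|s\|_1^2,\qquad\|As-hJ(x)Us\|\le\tfrac12Kh^2\|s\|_1.$$

For (iii), note that $\|F(x)+Ay\|\le\|F(x)+AU^{-1}\xi\|$. Apply (ii) with $s=U^{-1}\xi$, for which $F(x+hUs)=0$, and with $s=y$. ∎

**Lemma 2.** For each $x^\circ\in\Omega$ there are an integer $D\ge1$ and constants $C$ and $\eta\in(0,1]$ with the following property. Let $\|x-x^\circ\|\le\eta$, $0<h\le\eta$ and $a\in\mathbb R^M$. Let $p_a$ be the Taylor polynomial of degree $D$, at $u=0$, of

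$$g_a(u)=a^T[F(x+hu)-F(x)].$$

Then $p_a=0$ only if $a\perp L$, and

$$|g_a(u)-p_a(u)|\le Ch\,\|p_a\|\,\|u\|^{D+1}\qquad\text{for }h\|u\|\le\eta.\tag{4}$$

*Proof.* We may replace $a$ by its projection onto $L$. If all derivatives of positive order of $a^TF$ vanish at $x^\circ$, then $a^TF$ is constant. The constant is zero because $F$ has a zero, and so $a=0$.

Consider the subspace of those $a\in L$ for which the derivatives of orders $1,\dots,D$ vanish at $x^\circ$. It decreases with $D$, and hence is trivial for some $D$. By compactness and continuity there is $\gamma>0$ such that

$$\max_{1\le|\alpha|\le D}|\partial^\alpha(a^TF)(x)|\ge\gamma\|a\|$$

for all $a\in L$ and all $x$ near $x^\circ$. Therefore $\|p_a\|\ge\gamma h^D\|a\|/D!$. The Taylor remainder is at most $C\|a\|(h\|u\|)^{D+1}$, and (4) follows. ∎

Now take a singular value decomposition of the injective map $a\mapsto p_a$ on $L$. It gives an orthonormal basis $a_1,\dots,a_q$ of $L$, orthonormal polynomials $p_1,\dots,p_q$ vanishing at $0$, and numbers $\sigma_1\ge\dots\ge\sigma_q>0$ such that

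$$F(x+hu)-F(x)=\sum_{i=1}^q\sigma_i\,g_i(u)\,a_i,\qquad|g_i(u)-p_i(u)|\le Ch\|u\|^{D+1}.\tag{5}$$

All of these depend on $(x,h)$.

We use the o-minimal structure of globally subanalytic sets [10], and call its sets and maps *definable*. The restrictions of $F$ and its derivatives to closed balls in $\Omega$ are definable. We need the following facts [9, Chapters 4 and 6].

- A definable family of nonempty sets has a definable selection.
- Definable maps do not increase dimension.
- A definable set which maps definably into a set of dimension $d$, with fibers of dimension at most $d'$, has dimension at most $d+d'$.
- A nonempty definable set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$.

By the first fact we may choose the singular value decomposition definably in $(x,h)$.

**Lemma 3.** Let $S$ be a definable set of pairs $(x,h)$ in the range of Lemma 2. Suppose that $\dim S\le d$, where $d\ge1$, and that $m\ge N+d-1$. For almost every pool $u_1,\dots,u_m$ there are $\kappa,\eta'>0$ such that, whenever $(x,h)\in S$ and $h\le\eta'$, the matrix

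$$\big(p_i(u_j)\big)_{1\le i\le N,\ 1\le j\le m}$$

has an $N\times N$ minor of modulus at least $\kappa$.

*Proof.* The bounded set $\Gamma=\{(x,h,p_1,\dots,p_N):(x,h)\in S\}$ has dimension at most $d$. The compact set $\Gamma_0=\overline\Gamma\cap\{h=0\}$ is disjoint from $\Gamma$, so its dimension is at most $d-1$. At its points the polynomials $p_1,\dots,p_N$ are still orthonormal.

Let $Q$ consist of all combinations $\sum_{i\le N}t_ip_i$ with $\|t\|=1$ formed at points of $\Gamma_0$. These polynomials are nonzero, and

$$\dim Q\le(d-1)+(N-1)<m.$$

The zero set of a nonzero polynomial has dimension at most $N-1$. Hence the set

$$\{(p,u_1,\dots,u_m):p\in Q,\ p(u_1)=\dots=p(u_m)=0\}$$

has dimension at most $\dim Q+m(N-1)<mN$. Its projection to the space of pools has measure zero.

For any other pool the matrix has rank $N$ at every point of $\Gamma_0$. The largest modulus of its $N\times N$ minors is continuous on the compact set $\overline\Gamma$ and positive on $\Gamma_0$. It is therefore bounded away from zero for small $h$. ∎

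**Theorem 1.** Assume (A).

i) Let $c>0$ and $m\ge2N-1$. For almost every pool, pivoted f.d.G. with the increments (2) converges locally at every zero satisfying (E), and

$$\|x_{n+1}-x_\infty\|\le C\|x_n-x_\infty\|^2.$$

ii) Let $k\ge0$ and $m\ge N+k$. For almost every pool the following holds at every zero $x^*$ which satisfies (E) and has $\operatorname{rank}J(x^*)\ge N-k$. There are $c_0,\eta_0>0$ such that pivoted f.d.G. converges locally for any increments with $c_0\|F(x_n)\|\le h_n\le\eta_0$, and

$$\|x_{n+1}-x_\infty\|\le Ch_n\|x_n-x_\infty\|.\tag{6}$$

In particular (2) gives quadratic convergence when $c\ge c_0$.

*Proof.* About each zero under consideration take a closed ball $B$ of radius $\eta$ as in Lemma 2. In case (ii) take $\eta$ so small that $Z\cap B$ lies in a manifold of dimension at most $k$, as the implicit function theorem permits. Countably many of the open balls cover these zeros. It is therefore enough to treat all $x^*$ interior to one ball $B$.

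In case (i) apply Lemma 3 with $d=N$ to

$$S=\{(x,c\|F(x)\|):x\in B,\ 0<c\|F(x)\|\le\eta\}.$$

In case (ii) apply it with $d=k+1$ to $S=(Z\cap B)\times(0,\eta]$. Discarding another null set, we may suppose that any $N$ vectors of the pool are linearly independent.

Let $x\notin Z$ be near $x^*$, and let $z,\xi$ be as in (3). Then $z\in B$, and $\|\xi\|$ is at most $\beta/c$ in case (i) and $\beta/c_0$ in case (ii). We shall write

$$F(x+hu_j)-F(x)=\sum_i\sigma_iG_{ij}a_i\quad(1\le j\le m),\qquad-F(x)=\sum_i\sigma_iG_{i0}a_i.$$

In case (i) we use (5) at $(x,h)$, so that

$$G_{ij}=g_i(u_j),\qquad G_{i0}=g_i(\xi).$$

Here $G_{ij}-p_i(u_j)=O(h)$. In case (ii) we take $c_0\ge\beta$ and $\eta_0\le\eta/2$ and use (5) at $(z,h)$, so that

$$G_{ij}=g_i(u_j-\xi)-g_i(-\xi),\qquad G_{i0}=-g_i(-\xi).$$

Here $G_{ij}-p_i(u_j)=O(h+\|\xi\|)$.

In both cases $|G_{ij}|\le C$ and $|G_{i0}|\le C\|\xi\|$. If $h$ is small, and in case (ii) $c_0$ is large, the matrix $(G_{ij})_{i\le N,\,1\le j\le m}$ has an $N\times N$ minor of modulus at least $\kappa/2$.

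By the Cauchy-Binet formula, a squared volume is the sum of the squared $N\times N$ minors in the basis $a_i$. No product of $N$ of the $\sigma_i$ with distinct indices exceeds $\sigma_1\cdots\sigma_N$. Hence the columns selected by pivoting satisfy

$$\operatorname{vol}A\ge\frac{\kappa}{2\,N!}\,\sigma_1\cdots\sigma_N,\qquad\operatorname{vol}A^{(j)}\le C\|\xi\|\,\sigma_1\cdots\sigma_N.$$

So the step is defined, and the singular values cancel in Lemma 1(i) to give $\|y\|_1\le C\|\xi\|$. There are only finitely many choices of $U$, so also $\|U^{-1}\xi\|_1\le C\|\xi\|$. Since $h\|\xi\|=e(x)$ and $\xi$ is bounded, Lemma 1(iii) and (E) yield

$$\|x_+-x\|\le C_1e(x),\qquad e(x_+)\le C_1h\,e(x).\tag{7}$$

Shrink the neighborhood of $x^*$, and $\eta_0$, so that $C_1h\le\frac12$. As long as the iterates remain in this neighborhood, $e(x_n)$ is at least halved at each step, and the total distance traveled is at most $2C_1e(x_0)$. By induction they do remain there if $x_0$ is close enough to $x^*$. They converge to a zero $x_\infty$, and

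$$\|x_{n+1}-x_\infty\|\le2C_1e(x_{n+1})\le2C_1^2h_n\|x_n-x_\infty\|.$$

This is (6). Under (2) we have $h_n\le C\|x_n-x_\infty\|$, so the convergence is quadratic. ∎

*Remark 1.* The exceptional pools depend on $F$ and $c$, but not on the zero. Taking a countable union, almost every pool of $2N-1$ vectors serves at once for all rational $c$ and all polynomial systems with rational coefficients which satisfy (A).

The next theorem shows that both counts are exact. The choice $k=N-1$ corresponds to Theorem 1(i).

**Theorem 2.** Let $1\le k\le N-1$, write $x=(w,v,t)\in\mathbb R\times\mathbb R^k\times\mathbb R^{N-k-1}$, and put

$$F(x)=(w,\ wv_1^2,\ \dots,\ wv_k^2,\ t).$$

This square system satisfies (A), and (E) holds at the origin, where $J$ has rank $N-k$. Let $c>0$ and $N\le m\le N+k-1$. For almost every pool, every neighborhood of the origin contains a nonempty open set of starting points from which the step (1), (2) is undefined or longer than $1$, however the $N$ directions are selected from the pool.

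*Proof.* The zero set is $\{w=0,\ t=0\}$, so $e(x)\le\|F(x)\|$. The other assertions about $F$ are clear. A smaller pool may be enlarged, so by Fubini's theorem we may take $m=N+k-1$. We may also suppose that any $N$ vectors of the pool are linearly independent.

Write $u=(\omega,\nu,\vartheta)$. For a parameter $\tau$ consider the $m$ linear equations

$$(\tau+\omega)\Big(1+\sum_{i=1}^k(\alpha_i\nu_i^2+2\lambda_i\nu_i)\Big)+\gamma^T\vartheta=\tau\qquad\text{at }u=u_1,\dots,u_m\tag{8}$$

in the $m$ unknowns $\alpha,\lambda\in\mathbb R^k$ and $\gamma\in\mathbb R^{N-k-1}$. The $m+1$ polynomials

$$(\tau+\omega)\nu_i^2,\qquad(\tau+\omega)\nu_i,\qquad\vartheta_l,\qquad\omega$$

are linearly independent. For $\tau=1/c$ and almost every pool, any $m$ of them therefore have a nonsingular matrix of values on the pool. By Cramer's rule (8) has a unique solution, and every $\alpha_i$ is nonzero. This persists for $\tau$ near $1/c$, and $s_i=\lambda_i/\alpha_i$ depends continuously on $\tau$.

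Put $\hat x=(h\tau,hs,0)$. The relation $h=c\|F(\hat x)\|$ reads

$$c\tau\Big(1+h^4\sum_is_i(\tau)^4\Big)^{1/2}=1.$$

For every small $h$ it has a solution $\tau$ near $1/c$, by the intermediate value theorem. The resulting points $\hat x$ tend to the origin with $h$.

The function

$$f(x)=w\Big(1-\sum_i\alpha_is_i^2+h^{-2}\sum_i\alpha_iv_i^2\Big)+\gamma^Tt$$

has the form $a^TF(x)$. Equations (8) say that

$$f(\hat x+hu_j)=f(\hat x)=h\tau\ne0\qquad(1\le j\le m).$$

Fix $\hat x$ and $a$, and let $x\to\hat x$, with the increment (2). For every selection of directions $a^TA\to0$. If the step is defined, then $Ay=-F(x)$ because $A$ is square, and so $a^TAy\to-f(\hat x)\ne0$. Hence $\|y\|\to\infty$. Each of the finitely many matrices $U$ is invertible, so the length of the step tends to infinity. A small ball about $\hat x$ is the required open set. ∎

We turn to random directions. The inequality of Brudnyi and Ganzburg [3] implies the following. If $p\ne0$ is a polynomial of degree at most $D$, and $u$ is uniformly distributed in a convex body $B\subset\mathbb R^l$, then

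$$\operatorname{Prob}\big\{|p(u)|\le t\sup_B|p|\big\}\le4l\,t^{1/D}\qquad(t>0).\tag{9}$$

**Lemma 4.** Let $x^*\in Z$ and $R>0$, and let $D$ be given by Lemma 2 at $x^*$. Suppose that $x$ is near $x^*$, $h$ is small, $e(x)\le Rh$ and $1\le T\le1/h$. Choose the directions at random. Outside an event of probability at most $CT^{-1/D}$, both $A$ and $U$ have rank $N$, and all components of $y$ and $U^{-1}\xi$ have modulus less than $T$. Here $C$ may depend on $R$, but not on $T$.

If the $f_i$ are polynomials of degree at most $D$ on $\mathbb R^N$, this holds for all $x$, $h>0$ and $T\ge1$ with $e(x)\le Rh$, and $C$ depends only on $N$, $D$ and $R$.

*Proof.* Fix $j$ and condition on the directions other than $u_j$. This fixes $\Pi_j$. If $\Pi_jF(x)\ne0$, let $a$ be the unit vector in that direction. Otherwise let $a$ be a unit vector in the range of $\Pi_j$ which is not orthogonal to $L$; one exists because $\dim L\ge N$. In both cases $p_a\ne0$. By (3) and (4),

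$$\|\Pi_jF(x)\|=|g_a(\xi)|\le C\|p_a\|,\qquad\|\Pi_jA_j\|\ge|g_a(u_j)|\ge|p_a(u_j)|-Ch\|p_a\|.$$

Since $h\le1/T$, the event $T\|\Pi_jA_j\|\le\|\Pi_jF(x)\|$ forces $|p_a(u_j)|\le C\|p_a\|/T$. By (9) and the equivalence of norms, its probability is at most $CT^{-1/D}$.

Outside these $N$ events every $\Pi_jA_j$ is nonzero. Thus $A$ has rank $N$, and $|y_j|<T$ by Lemma 1(i).

For polynomials $g_a=p_a$, so (4) is not needed and the constants depend only on $N,D,R$. The assertions about $U$ are the polynomial case, with $D=1$, for the map $x'\mapsto x'-z$. ∎

**Theorem 3.** Assume (A), let $x^*$ satisfy (E), and let $c>0$. Let $D$ be given by Lemma 2 at $x^*$. For every $x_0$ near $x^*$, with probability at least $1-C\|F(x_0)\|^{1/(4D)}$, random f.d.G. is defined at every step and converges to a zero $x_\infty$, with

$$\|x_n-x_\infty\|\le\big(C\|F(x_0)\|^{1/2}\big)^{2^n}\qquad(n\ge0).$$

*Proof.* Put $r_n=\|F(x_n)\|$, where we may assume $0<r_0\le1$, and put $T_n=2^nr_0^{-1/4}$. Suppose that $x_n$ is near $x^*$ and that $T_nh_n$ is small. Apply Lemma 4 with $R=\beta/c$, and Lemma 1(iii) with $Y=NT_n$. Except with conditional probability $CT_n^{-1/D}$, we obtain

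$$\|x_{n+1}-x_n\|\le C_1T_nr_n,\qquad r_{n+1}\le C_1T_n^2r_n^2.\tag{10}$$

Set $s_n=4C_1T_n^2r_n$. Then $T_nh_n\le Cs_n$, and (10) gives

$$s_{n+1}\le s_n^2,\qquad\|x_{n+1}-x_n\|\le s_n/4.$$

The number $s_0=4C_1r_0^{1/2}$ is as small as we please. By induction, our two suppositions hold as long as no exceptional event has occurred. If none ever occurs, then $s_n\le s_0^{2^n}$, and summing the steps gives the stated bound. The probability that one occurs is at most $\sum_nCT_n^{-1/D}\le Cr_0^{1/(4D)}$. ∎

The terms which give $A$ full rank may be as small as $h^D$, so one might expect evaluation errors to destroy the effect. Independent errors do not.

**Corollary 1.** In Theorem 3 let each computed value of $F$ carry an error $\varepsilon\zeta$, where $0<\varepsilon<1/16$. Let the vectors $\zeta$ be uniform in the unit ball of $\mathbb R^M$, and independent of each other and of the directions. Form (1) and (2) from the $N+1$ values computed at each step. Fix $0<\theta<1$, and put $\delta=\frac14\min(1,\theta^{-1}-1)$.

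For $x_0$ near $x^*$, with probability at least $1-C\|F(x_0)\|^{\delta/D}$, the iteration reaches $\|F(x_n)\|\le\varepsilon^\theta$ within $C\log\log(1/\varepsilon)$ steps. The neighborhood and $C$ may depend on $\theta$, but not on $\varepsilon$.

*Proof.* While $r_n>\varepsilon^\theta$ and $r_n$ is small, we have $\varepsilon\le r_n^{1+4\delta}\le r_n/2$. Hence $h_n$ lies between $cr_n/2$ and $2cr_n$. Condition on the computed value $\tilde F=F(x)+\varepsilon\zeta_0$ at $x=x_n$, and put

$$\Psi(u,\zeta)=F(x+hu)+\varepsilon\zeta-\tilde F.$$

The columns are $\Psi(u_j,\zeta_j)$ and the right side is $\Psi(\xi,0)$, just as in (3). The proof of Lemma 4 applies on the product of the two unit balls, with $R=2\beta/c$ and with $p_a(u)$ replaced by $p_a(u)+\varepsilon a^T(\zeta-\zeta_0)$. This polynomial has norm at least $\|p_a\|$, so (4) still bounds its difference from $a^T\Psi$.

Lemma 1(ii) acquires the additional term $\varepsilon(1+2\|s\|_1)$. Take $T=r_n^{-\delta}$. Except with conditional probability $Cr_n^{\delta/D}$, we get

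$$\|x_{n+1}-x_n\|\le Cr_n^{1-\delta},\qquad r_{n+1}\le CT^2(r_n^2+\varepsilon)\le r_n^{1+\delta}.$$

Thus $r_n\le r_0^{(1+\delta)^n}$ until the target is reached. Summing the steps and the exceptional probabilities completes the proof. ∎

Our last result is affine invariant in the sense of Deuflhard and Heindl [8]. The matrix $W$ in it is not used by the algorithm.

**Theorem 4.** Let $f_1,\dots,f_N$ be linearly independent polynomials of degree at most $D$ on $\mathbb R^N$, with a common zero $x^*$. Suppose that for some matrix $W$ and some $\rho>0$ the map $H=WF$ satisfies

$$e(x)\le\|H(x)\|,\qquad\|H'(x)-H'(x')\|\le\|x-x'\|/\rho$$

on the ball of radius $\rho$ about $x^*$. Let $h_0>0$ and $\|x_0-x^*\|\le h_0$, and run random f.d.G. with

$$h_n=2^{1-2^n}4^{-n}h_0.$$

With probability at least $1-C(h_0/\rho)^{1/(2D)}$, where $C$ depends only on $N$ and $D$, the iterates converge to a zero and

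$$\|x_n-x_\infty\|\le2^{1-2^n}(\rho h_0)^{1/2}.$$

*Proof.* By enlarging $C$ we may assume $h_0\le\rho/(9N^2)$. Put $Y_n=\frac13\,2^n(\rho/h_0)^{1/2}$, so that $Y_n\ge N$. We show inductively that $e(x_n)\le h_n$.

Given this inequality, the polynomial case of Lemma 4 shows that $A$ is invertible and $\|y\|_1\le Y_n$, except with conditional probability $CY_n^{-1/D}$. Then

$$\|x_{n+1}-x_n\|\le h_nY_n=\tfrac13\,2^{1-2^n}2^{-n}(\rho h_0)^{1/2}.\tag{11}$$

All iterates and sample points so far are within $2h_0+\frac23(\rho h_0)^{1/2}<\rho$ of $x^*$. Since $F(x_n)+Ay=0$, we have $H(x_n)+WAy=0$, and $WA$ is the difference matrix of $H$. The Taylor estimate of Lemma 1(ii), which does not use the rank, gives

$$e(x_{n+1})\le\|H(x_{n+1})\|\le h_n^2Y_n^2/\rho=\tfrac89h_{n+1}.$$

This completes the induction. It remains to sum (11) and the exceptional probabilities. ∎

*Remark 2.* Under (E) one may take $W=\beta I$ and $\rho$ small. The theorem also allows the best scaled combination of the equations, and this need never be found. In contrast, consider L.M. with damping $c\|F(x_n)\|$ for $F(w,v)=(w,\varepsilon v)$. Started on the $v$-axis, it takes steps of length at most $\varepsilon/c$, although $\rho$ is arbitrarily large.

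## 4. Examples

The following examples are worked in closed form. No machine experiments are reported.

*Example 1.* Let $F(w,v)=(wv,w^2)$. After an affine change of the multiplier, this is the Lagrange system for minimizing $w^2/2$ subject to $w^2=0$, a standard example in the subject of [13]. The error bound holds at $(0,v)$ whenever $v\ne0$.

For $w\ne0$, Gauss' method gives $x_+=x/2$. It leaves every small neighborhood of $(0,1)$ and converges linearly to the origin. Central differences are exact for this $F$, so they do the same. Forward differences along the axes give $v_+=vw/(2w+h)$, and hence $|v_+|\le|v|/2$ for $w>0$.

Now turn the axes through $45^\circ$, and sample at $x+t(1,1)$ and $x+t(-1,1)$. Then (1) becomes

$$w_+=\frac{w(t^2-w^2)}{t(v+t)-2w^2},\qquad v_+=v+\frac{w^2(v-t)}{t(v+t)-2w^2}.$$

If $t$ is proportional to $\|F\|$, then $w_+=O(w^2)$ and $v_+-v=O(w)$ near $(0,1)$. With $t=2\|F\|$ and $x_0=(0.1,1)$ the iterates are as follows.

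| $n$ | Gauss, $w_n$ | Gauss, $v_n$ | Rotated f.d.G., $w_n$ | Rotated f.d.G., $v_n$ |
|---|---|---|---|---|
| 0 | 0.1 | 1 | 1.0 E−01 | 1.000 |
| 1 | 0.05 | 0.5 | 1.4 E−02 | 1.036 |
| 2 | 0.025 | 0.25 | 2.9 E−04 | 1.042 |
| 3 | 0.0125 | 0.125 | 1.3 E−07 | 1.043 |
| 4 | 0.00625 | 0.0625 | 2.4 E−14 | 1.043 |

*Example 2.* Let $F(w,v)=(w,w^l)$ with $l\ge3$. The Jacobian is singular everywhere, and all derivatives of orders $2,\dots,l-1$ vanish on the zero set. Nevertheless (A) and (E) hold, so Theorems 1, 3 and 4 apply. The difference matrix owes its rank to a term of order $h^l$.

*Example 3.* Analyticity cannot be weakened to infinite differentiability in Theorem 3. Put $t_l=(l!)^{-3}$. Choose an even $C^\infty$ function $\psi$ which vanishes only at $0$, is flat there, and is constant on each interval $[t_l/l,\ lt_l]$ with $l\ge2$. The map $F(w,v)=(w,\psi(w)(1+v))$ has linearly independent components and satisfies (E) at the origin.

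Start from $(t_l,0)$, so that $h_0/t_l\to c$. With probability tending to one as $l\to\infty$, both sample points satisfy $t_l/l\le|w|\le lt_l$. All three function values then agree with those of the affine map $(w,\psi(t_l)(1+v))$, and the first step goes to $(0,-1)$.

*Remark 3.* The entry in Table B of [2] which prompted our question is not itself an instance of these theorems. At the starting point $(0,0,10)$, with the increments used there, the first two columns of the difference matrix are opposite in exact arithmetic. The reported success presumably owes something to rounding.

**Conclusions.** At rank deficient zeros the finite difference Gauss method need not imitate Gauss' method, and the choice of directions can decide whether it converges. For analytic systems with at least $N$ independent equations, $2N-1$ generic fixed directions give the undamped step the local quadratic convergence which L.M. has under an error bound, and fewer do not in general. With $N$ random directions, R-quadratic convergence holds with high probability. These results are local and require an exact zero; nothing is claimed for minima with nonzero residual.
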